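# A Short Proof of the Marginal Bound on Regret in Combinatorial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof of the formula of Natarajan, Shi and Toh for the worst-case expectation of a nondecreasing piecewise linear convex function of regret in 0-1 optimization. Each objective coefficient lies in a bounded interval, its marginal distribution belongs to a given nonempty convex set, and the dependence is unrestricted. One argument covers both (a) known marginal distributions and (b) known marginal moments, without continuity or Slater assumptions. It uses a separating hyperplane in finite dimensions and a transfer of probability mass, in which the dual variables are chosen as the means of the transferred mass. From the formula we recover the expression for the worst-case conditional value-at-risk of regret. We also recover the polynomial solvability of subset selection when the range and mean, or the range, mean and mean absolute deviation, are given.

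## 1 Regret under Marginal Information

For a nonempty feasible region $\mathcal X\subseteq\{0,1\}^N$ and an objective vector $c$, write $Z(c)=\max\{c^Ty\mid y\in\mathcal X\}$. A decision $x\in\mathcal X$ taken before $c$ is revealed has regret

$$R(x,c)=Z(c)-c^Tx=\max_{y\in\mathcal X}\,c^T(y-x).\tag{1.1}$$

Natarajan, Shi and Toh [13] studied this quantity when the objective vector is random and only marginal information is available. Their main result expresses the worst-case expectation of a convex function of regret as a finite-dimensional convex minimization. Their mixed integer programs and their algorithm for subset selection are derived from it.

Bounds of this type begin with Meilijson and Nadas [12], who treated project completion times with known marginals. Klein Haneveld [9] and Bertsimas et al. [3] allowed partial information on the marginals. The regret bound is proved twice in [13]:

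(a) For continuous marginals and the function $[z-v]^+$ (Theorem 1 there), a joint density is built from the Karush-Kuhn-Tucker conditions of the minimization problem.

(b) For marginal moments and piecewise linear convex functions (Theorem 2 there), Isii's duality theorem [8] is applied under a Slater condition, and the optimal solution of one semi-infinite program is converted into a solution of another.

Case (a) can also be reduced to a bound of Meilijson-Nadas type by changing the sign of $c_i$ whenever $x_i=1$, but this leaves the work to the proof of that bound. The closest later work is by Chen et al. [5], who use optimal transport to obtain primal-dual formulations for the expected optimal value under arbitrary given marginals.

These arguments rest on an optimal object: a Karush-Kuhn-Tucker point, an optimal dual solution or an optimal coupling. The proof below needs none of them. We relax the problem so that each coordinate may disagree with the others about which solution $y$ is selected. We then repair an *arbitrary* relaxed solution by moving probability mass. If each dual variable is set to the mean of the mass moved, the repair leaves the objective exactly unchanged, and the dual variables automatically lie in the required intervals.

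Several ingredients are borrowed. The upper bound follows [12, 13]. Splitting a marginal according to the value of a decision variable, and reassembling the pieces with conditional independence, appears in Bertsimas et al. [4] and Natarajan et al. [14]. The transfer of excess mass is the one used in maximal couplings [10] and in the rounding of transport plans [1]. Chen and Roth [6] have recently based a duality proof on repair in a different ambiguity model. Our contribution is the choice of dual variables just described and the proof that results from it.

The paper is organized as follows.

1. In Section 2, we state the model and prove two elementary lemmas.
2. In Section 3, we prove the regret bound for nonempty convex sets of marginals on bounded intervals. This contains Theorems 1 and 2 of [13] and yields its Proposition 1 on conditional value-at-risk.
3. In Section 4, we deduce Theorem 4 of [13] on subset selection.

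## 2 The Marginal Model and Two Lemmas

### 2.1 Convex Sets of Marginals

For $i\in[N]=\{1,\dots,N\}$, let $\Omega_i=[\underline c_i,\overline c_i]$ be a bounded interval, and let $\mathbb P_i$ be a **nonempty convex** set of probability distributions on $\Omega_i$. Put $\Omega=\Omega_1\times\dots\times\Omega_N$. Denote by $\mathbb P$ the convex set of all distributions of a random vector $\tilde c\in\Omega$ whose $i$th marginal belongs to $\mathbb P_i$ for every $i$. Both models of [13] are included:

(a) Marginal distribution model: $\mathbb P_i=\{P_i\}$.

(b) Marginal moment model: $\mathbb P_i$ consists of the distributions on $\Omega_i$ with $\mathbb E[f_{ik}(\tilde c_i)]=m_{ik}$ for $k\in[K_i]$.

For $\xi\in\{0,1\}$ and $s\in\mathbb R$, we write

$$\rho_\xi(s)=[s]^+-s\xi=\max_{k\in\{0,1\}}(k-\xi)s.\tag{2.1}$$

### 2.2 Separation and Transfer of Mass

The first lemma is a standard case of the minimax theorem of Fan [7]. We include its proof.

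**Lemma 1.** *Let $U\subset\mathbb R^n$ be nonempty, compact and convex, let $\mathcal F$ be a convex set of continuous convex functions on $U$, and let $\gamma\in\mathbb R$. If each $f\in\mathcal F$ is at most $\gamma$ at some point of $U$, then all of them are at most $\gamma$ at a common point.*

*Proof.* The sets $\{f\le\gamma\}$ are compact, so it suffices to consider finitely many functions $f_1,\dots,f_r$. Suppose that they have no such common point. Then $(\gamma,\dots,\gamma)$ lies outside the closed convex set

$$C=\{z\in\mathbb R^r\mid z\ge(f_1(u),\dots,f_r(u))\text{ for some }u\in U\}.$$

Hence some $\theta\ne0$ satisfies $\theta^Tz>\gamma\sum_k\theta_k$ on $C$. Since $C+\mathbb R^r_+=C$, we have $\theta\ge0$, and we may assume $\sum_k\theta_k=1$. Then $\sum_k\theta_kf_k\in\mathcal F$ exceeds $\gamma$ throughout $U$, a contradiction. □

The second lemma changes the masses of the pieces of a distribution to any prescribed values.

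**Lemma 2.** *Let $Q_1,\dots,Q_M$ be nonnegative measures on a compact interval $I$ whose sum is a probability measure, and let $p\in\mathbb R^M$ be a probability vector. There are nonnegative measures $Q'_1,\dots,Q'_M$ with the same sum, and points $s_1,\dots,s_M\in I$, such that*

$$Q'_m(I)=p_m\quad\text{and}\quad\int(t-s_m)\,Q'_m(dt)=\int(t-s_m)\,Q_m(dt),\qquad m\in[M].\tag{2.2}$$

*Proof.* Put $q_m=Q_m(I)$. If $q=p$, take $Q'_m=Q_m$ and any points $s_m$. Otherwise, set $Q'_m=(p_m/q_m)Q_m$ whenever $q_m>p_m$. The total measure removed is $\delta G$, where $G$ is a probability measure on $I$ and

$$\delta=\sum_m[q_m-p_m]^+=\sum_m[p_m-q_m]^+>0.$$

For the remaining indices, set $Q'_m=Q_m+(p_m-q_m)G$. The masses are now $p_m$ and the sum is unchanged. Each difference $Q'_m-Q_m$ is a real multiple of a probability measure on $I$. Take $s_m$ to be the mean of that probability measure. □

## 3 Computation of the Worst-case Regret

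### 3.1 Piecewise Linear Convex Functions of Regret

**Theorem 1.** *Let each $\mathbb P_i$ be a nonempty convex set of distributions on the bounded interval $\Omega_i$. Fix $x\in\mathcal X$ and $g(z)=\max_{j\in[J]}(a_jz+b_j)$ with all $a_j\ge0$. Define*

$$\phi=\sup_{P\in\mathbb P}\mathbb E_P\big[g(R(x,\tilde c))\big]$$

*and, for $D=(d_1,\dots,d_J)\in\Omega^J$,*

$$B(D)=\max_{j\in[J]}\big(a_jR(x,d_j)+b_j\big)+\sum_{i=1}^N\sup_{P_i\in\mathbb P_i}\mathbb E_{P_i}\Big[\max_{j\in[J]}a_j\,\rho_{x_i}(\tilde c_i-d_{ji})\Big].$$

*Then $\phi=\min_{D\in\Omega^J}B(D)$, and the minimum is attained.*

*Proof.* For every pair $(j,y)\in[J]\times\mathcal X$,

$$b_j+a_jc^T(y-x)=\Big(b_j+a_jd_j^T(y-x)\Big)+\sum_{i=1}^Na_j(y_i-x_i)(c_i-d_{ji}).\tag{3.1}$$

Since $a_j\ge0$, the maximum of the left side over $(j,y)$ is $g(R(x,c))$.

**Step 1: $\phi\le B(D)$ for every $D$.**

Maximize each of the $N+1$ terms on the right of (3.1) separately, using (1.1) and (2.1), and take expectations.

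**Step 2: $B$ is a supremum of affine functions.**

A *plan* $\pi$ consists of

- a probability vector $(\lambda_{jy})$ on $[J]\times\mathcal X$, and
- for each $i$, nonnegative measures $Q_{ijk}$ on $\Omega_i$, indexed by $(j,k)\in[J]\times\{0,1\}$, with $\sum_{j,k}Q_{ijk}\in\mathbb P_i$.

No consistency between $\lambda$ and the measures is required. Define

$$L_\pi(D)=\sum_{j,y}\lambda_{jy}\Big(b_j+a_jd_j^T(y-x)\Big)+\sum_{i,j,k}a_j(k-x_i)\int(t-d_{ji})\,Q_{ijk}(dt).\tag{3.2}$$

Then $B(D)=\sup_\pi L_\pi(D)$. Indeed, the first sum is largest when $\lambda$ is concentrated on a maximizing pair. For a given $P_i=\sum_{j,k}Q_{ijk}$, the terms with index $i$ have the largest sum when each $t$ is assigned to the first pair $(j,k)$ that maximizes $a_j(k-x_i)(t-d_{ji})$.

The plans form a convex set, and $L_\pi(D)$ is linear in $\pi$ and affine in $D$. By Lemma 1, some $D\in\Omega^J$ will satisfy $B(D)\le\phi$ once we establish the next step.

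**Step 3: For every plan $\pi$, some $D\in\Omega^J$ satisfies $L_\pi(D)\le\phi$.**

Put $p_{ijk}=\sum_{y:\,y_i=k}\lambda_{jy}$. For each $i$, apply Lemma 2 to the measures $(Q_{ijk})_{j,k}$ and the probability vector $(p_{ijk})_{j,k}$. This gives measures $Q'_{ijk}$ and points $s_{ijk}\in\Omega_i$. Choose

$$d_{ji}=s_{i,j,1-x_i}.$$

With this $D$, replacing every $Q_{ijk}$ by $Q'_{ijk}$ does not change (3.2). The terms with $k=x_i$ vanish, and the others are preserved by (2.2).

Draw $(\tilde\jmath,\tilde y)$ according to $\lambda$. Given $(\tilde\jmath,\tilde y)=(j,y)$, draw the coordinates $\tilde c_i$ independently from the distributions $Q'_{ijy_i}/p_{ijy_i}$. These are well defined because $p_{ijy_i}\ge\lambda_{jy}>0$. For every Borel set $A\subseteq\Omega_i$,

$$\Pr(\tilde c_i\in A,\ \tilde\jmath=j,\ \tilde y_i=k)=Q'_{ijk}(A).\tag{3.3}$$

Summing over $(j,k)$ shows that the distribution of $\tilde c$ belongs to $\mathbb P$. By (3.3), $L_\pi(D)$ is also the expectation of the right side of (3.1) at $(\tilde\jmath,\tilde y,\tilde c)$. Therefore

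$$L_\pi(D)=\mathbb E\big[b_{\tilde\jmath}+a_{\tilde\jmath}\,\tilde c^T(\tilde y-x)\big]\le\mathbb E\big[g(R(x,\tilde c))\big]\le\phi.\qquad\square$$

In the marginal moment model, this is Theorem 2 of [13] without its assumption that the moments are interior. The first term of $B$ is abbreviated to $g(Z(d_j)-d_j^Tx)$ in formula (3.12) of [13], and is written out as above in formula (3.14) there.

For $g(z)=\max(0,z-v)$ with $v\in\mathbb R$, the vector attached to the constant piece plays no role. Since $\rho_\xi\ge0$, Theorem 1 becomes

$$\sup_{P\in\mathbb P}\mathbb E_P[R(x,\tilde c)-v]^+=\min_{d\in\Omega}\Big([R(x,d)-v]^++H(x,d)\Big),\tag{3.4}$$

where

$$H(x,d)=\sum_{i=1}^N\sup_{P_i\in\mathbb P_i}\mathbb E_{P_i}\big[\rho_{x_i}(\tilde c_i-d_i)\big].$$

If $\mathbb P_i=\{P_i\}$ and $\mu$ is the mean vector, then $H(x,d)=(d-\mu)^Tx+\sum_i\mathbb E_{P_i}[\tilde c_i-d_i]^+$. Thus (3.4) gives Theorem 1 of [13], for marginals that need not be continuous.

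The proof of that theorem in [13] also describes a worst-case distribution, which our argument does not do. When the sets $\mathbb P_i$ are weakly closed, as in the marginal distribution model, such a distribution exists because $\mathbb P$ is weakly compact and $g(R(x,\cdot))$ is continuous.

### 3.2 Worst-case Conditional Value-at-risk of Regret

Fix $\alpha\in(0,1)$ and put $\beta=1/(1-\alpha)$. As in [13], the worst-case conditional value-at-risk is defined through the representation of Rockafellar and Uryasev [15]:

$$\mathrm{WCVaR}_\alpha(R(x,\tilde c))=\sup_{P\in\mathbb P}\inf_{v\in\mathbb R}f_P(v),\qquad f_P(v)=v+\beta\,\mathbb E_P[R(x,\tilde c)-v]^+.$$

**Proposition 1.** *Let each $\mathbb P_i$ be a nonempty convex set of distributions on the bounded interval $\Omega_i$. For $x\in\mathcal X$ and $\alpha\in(0,1)$,*

$$\mathrm{WCVaR}_\alpha(R(x,\tilde c))=\min_{d\in\Omega}\big(R(x,d)+\beta H(x,d)\big).\tag{3.5}$$

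*Proof.* The regret takes values in $[0,\overline R]$, where $\overline R=\max_{c\in\Omega}R(x,c)$. Hence each $f_P$ attains its infimum on $[0,\overline R]$. Apply Lemma 1 to the convex family $\{f_P\mid P\in\mathbb P\}$ on this interval, with $\gamma$ equal to the left side of (3.5). Together with the trivial inequality $\sup\inf\le\inf\sup$, this gives $\gamma=\min_v\sup_Pf_P(v)$. By (3.4),

$$\gamma=\min_{v\in\mathbb R,\ d\in\Omega}\Big(v+\beta[R(x,d)-v]^++\beta H(x,d)\Big).$$

For fixed $d$, the choice $v=R(x,d)$ is optimal because $\beta\ge1$. □

Expanding $R$ and $\rho$ turns the objective in (3.5) into

$$Z(d)+\frac{\alpha}{1-\alpha}\,d^Tx+\frac1{1-\alpha}\sum_{i=1}^N\sup_{P_i\in\mathbb P_i}\mathbb E_{P_i}\big([\tilde c_i-d_i]^+-\tilde c_ix_i\big).$$

This is the form in Proposition 1 of [13], from which the mixed integer programs of that paper are obtained.

## 4 Polynomial Solvability for Subset Selection

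Let $\mathcal X=\{x\in\{0,1\}^N\mid\sum_ix_i=K\}$ with $1\le K\le N$. The next result and its enumeration algorithm are due to [13]. We derive them from (3.5) for completeness.

**Theorem 2.** *Suppose that each $\mathbb P_i$ is nonempty and is specified by (a) the range $\Omega_i$ and the mean $\mu_i$, or (b) the range, the mean and the mean absolute deviation $\delta_i$. For $\alpha\in(0,1)$, a subset minimizing $\mathrm{WCVaR}_\alpha(R(x,\tilde c))$ can be found with $O(N^2)$ arithmetic operations and comparisons.*

*Proof.* **Step 1: Reduction to discrete marginals.**

We recall the argument behind the bounds of Madansky [11] and Ben-Tal and Hochman [2]. Let $S_i=\{\underline c_i,\overline c_i\}$ in case (a) and $S_i=\{\underline c_i,\mu_i,\overline c_i\}$ in case (b). Given $P_i\in\mathbb P_i$, split the mass at each point outside $S_i$ between its two neighbors in $S_i$, keeping its mean. This cannot decrease the expectation of a convex function. It also preserves the data, since in case (b) the function $|t-\mu_i|$ is affine between neighbors.

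Only one member $P_i^*$ of $\mathbb P_i$ is supported on $S_i$. If $\mu_i$ is an endpoint, it is the point mass at $\mu_i$. Otherwise, it is determined by the mean in case (a), and in case (b) it gives mass $\delta_i/(2|t-\mu_i|)$ to each endpoint $t$. Hence $P_i^*$ attains the $i$th supremum in $H(x,d)$ for all $x$ and $d$.

**Step 2: Reduction to a single threshold.**

For $\tau\in\mathbb R$ and $x\in\mathcal X$,

$$\sum_i\rho_{x_i}(d_i-\tau)=\sum_i[d_i-\tau]^++K\tau-d^Tx\ \ge\ R(x,d),$$

with equality when $\tau$ is the $K$th largest component of $d$. By (3.5),

$$\mathrm{WCVaR}_\alpha(R(x,\tilde c))=\min_{\tau\in\mathbb R,\ d\in\Omega}\sum_{i=1}^N\Big(\rho_{x_i}(d_i-\tau)+\beta\,\mathbb E_{P_i^*}\big[\rho_{x_i}(\tilde c_i-d_i)\big]\Big).\tag{4.1}$$

Take a minimizer in which $\tau$ is a component of $d$, and put $S=\bigcup_iS_i$. If $\tau\notin S$, move $\tau$ together with all components of $d$ equal to it. A small move in either direction is feasible. The objective is affine in the displacement until the common value meets $S$ or another component of $d$, so by minimality it is constant. Moving upward, and adding each component met to the moving group, we reach a minimizer with $\tau\in S$.

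**Step 3: Enumeration.**

Fix one of the at most $3N$ values $\tau\in S$. For $\xi\in\{0,1\}$, let $T_i(\xi)$ be the minimum over $d_i\in\Omega_i$ of the $i$th summand in (4.1) with $x_i=\xi$. This summand is piecewise linear in $d_i$, so its minimum is attained at one of the at most four points of $(S_i\cup\{\tau\})\cap\Omega_i$.

The sum $\sum_iT_i(x_i)$ is minimized over $\mathcal X$ by selecting the $K$ smallest differences $T_i(1)-T_i(0)$. With linear-time selection, each $\tau$ requires $O(N)$ operations. The best solution over $\tau\in S$ is optimal by Step 2. □

## 5 Conclusions

We have proved the regret bound of [13] by a single argument for nonempty convex sets of marginals on bounded intervals. After one application of finite-dimensional separation, it remains to match the value of each plan with the expectation of the left side of (3.1) under a feasible distribution. Moving the excess mass and recording its mean does this exactly. The argument requires no optimality conditions, quantile couplings, or duality theory for moment and transport problems. We have not addressed the question raised in [13] of the complexity of subset selection when the range, mean and standard deviation are given.
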